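\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}

\let\epsilon\varepsilon
\def\X{\mathcal X}
\def\F{\mathcal F}
\def\cH{\mathcal H}
\def\bH{\mathbf H}
\def\N{\mathbb N}
\DeclareMathOperator{\DIS}{DIS}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}
\title{An elementary proof of the consistency of the\\ empirical telescope distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The telescope distance of Ryabko and Mary compares time-series distributions by means of
binary classifiers. Their main theorem says that its empirical version is consistent for all
stationary ergodic processes. The difficulty lies in the uniform ergodic theorem for VC classes,
due to Adams and Nobel, whose shortest known proofs use boundaries of partitions and weak
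compactness in $L^2$. We give a self-contained proof of both theorems that uses neither.
In their place we intersect one decreasing sequence of sets.
\end{abstract}

\section{Introduction}
Many statistical problems become easy once a distance between the underlying distributions
can be estimated from the data. For time series, Ryabko and Mary \cite{RM12,RM13} proposed the
\emph{telescope distance}, a weighted sum over $k$ of how well a class $\cH_k$ of binary
classifiers tells the $k$-dimensional marginals apart. Their main result
\cite[Theorem~1]{RM12} is that, for separable classes of finite VC dimension, the empirical
telescope distance converges to the true one for any two stationary ergodic processes.

The proof in \cite{RM12} is short because it quotes a much harder fact: along a stationary
ergodic sequence, frequencies converge \emph{uniformly} over a separable VC class.
Adams and Nobel proved this first for Polish domains \cite{AN10} and then in general
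\cite{AN12}. Further proofs were given by Kwapie\'n \cite{Kw12} and by van Handel
\cite[Section~2]{vH13}. The last of these, which also covers real-valued functions, is the
simplest we know of.
The arguments of \cite{AN12,Kw12,vH13} all partition the \emph{domain}. To each classifier and
each finite partition they attach an essential boundary. If these boundaries cannot be made
uniformly small, their indicators have a nonzero weak limit in $L^2$, from whose support a
contradiction is derived. This takes a sequence of weak limits in \cite{AN12,Kw12}, and a limit
along a subnet of the net of all finite partitions in \cite{vH13}. A separate step then turns
partitions with small boundaries into upper and lower bounds for the classifiers.

Here we divide up the \emph{class} instead. We show directly that it is a finite union of
subsets, each consisting of classifiers that agree outside a common set of small probability.
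The set on which classifiers disagree shrinks when classifiers are discarded. Thanks to this
monotonicity, a decreasing intersection replaces the weak limit, and boundaries, nets and weak
compactness are not needed. Nor is the conversion step, since the upper and lower bounds are
just the maximum and minimum of each subset. The proof relies only on the definitions and on
basic properties of measures, and it works on any measurable space.

The argument has three ingredients. The first, Lemma~\ref{l:cells}, is known. It is the
contrapositive of the last step in the proof of \cite[Theorem~1.6]{vH13}, combined with Assouad's
duality argument \cite{As83}. The second, Lemma~\ref{l:cover}, restates the finiteness of
bracketing numbers established in \cite{AN12}; its proof is the contribution of this note.
The third is the classical sandwich argument of Blum \cite{Bl55} and DeHardt \cite{DH71}.
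All three are proved below.

Several related ideas stand behind the proof of Lemma~\ref{l:cover}. The set $B$ in it plays the
role of the splitting sets of \cite{AN12} and of the weakly dense set of \cite{vH13}, a notion
adapted from \cite{BFT78}. Regions of disagreement are a standard tool in active learning
\cite{Ha14}, where a limit of shrinking regions is known as a disagreement core \cite{Ha12}.
The choice of nested ``bad'' sets combines the bisection proof of the Heine--Borel theorem with
the exhaustion method of measure theory.

{\bf Organisation.}
Section~\ref{s:def} fixes the notation. The two lemmas are proved in Section~\ref{s:cover}, and
the theorem in Section~\ref{s:cons}. Section~\ref{s:sep}, which is not part of the proof,
shows why separability has to be understood in its usual sense.

\section{Notation and definitions}\label{s:def}
The domain $(\X,\F_1)$ is an arbitrary measurable space, and $(\X^k,\F_k)$ is its $k$-th power.
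A \emph{class} is a nonempty set of measurable $\{0,1\}$-valued functions. It \emph{shatters} a
finite set if it realizes all binary labellings of that set, and its \emph{VC dimension} is the
largest size of a shattered set. For a class $\cH$ and probability distributions $P,Q$ we write
$Ph:=\int h\,dP$ and
$$
 d_\cH(P,Q):=\sup_{h\in\cH}|Ph-Qh|.
$$
This quantity lies in $[0,1]$ and satisfies the triangle inequality.

As in \cite{AN12}, a class $\cH$ is \emph{separable} if it has a countable subset $\cH'$ whose
pointwise sequential limits include all of $\cH$. By bounded convergence, in this case
\begin{equation}\label{eq:sep}
 d_\cH(P,Q)=d_{\cH'}(P,Q)\quad\text{for all }P,Q.
\end{equation}

Given a stationary process $X_1,X_2,\dots$, let $P_k$ be the distribution of
$X_{1..k}:=(X_1,\dots,X_k)$. For $n\ge k$ define its empirical counterpart $P_{k,n}$ by
$$
 P_{k,n}h:=\frac1{n-k+1}\sum_{i=1}^{n-k+1}h(X_{i..i+k-1}).
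$$
Following \cite{RM12}, the process is \emph{ergodic} if, for each $k$ and each measurable
$h:\X^k\to\{0,1\}$, we have $P_{k,n}h\to P_kh$ almost surely as $n\to\infty$.
For a second process $Y_1,Y_2,\dots$ the corresponding distributions are denoted
$Q_k$ and~$Q_{k,m}$.

\section{Covering a class by sets of small disagreement}\label{s:cover}
Throughout this section, $\cH$ is a countable class of finite VC dimension $d$ on a probability
space with measure $\mu$. The VC dimension is used only in the first lemma.

\begin{lemma}\label{l:cells}
Every set $B$ of positive measure can be partitioned into finitely many cells of positive
measure so that each $h\in\cH$ is almost everywhere constant on at least one cell.
\end{lemma}
\begin{proof}
Start with the single cell $B$. As long as some $h\in\cH$ takes both values with positive measure
on every cell, use it to cut every cell in two. It suffices to show that this procedure stops.

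After $r$ rounds, the $r$ functions used take all $2^r$ combinations of values. Suppose that $r$
reaches $2^{d+1}$, and index these functions as $h_I$, $I\subseteq\{0,\dots,d\}$. For each
$i=0,\dots,d$ there is then a point $z_i$ such that $h_I(z_i)=1$ exactly when $i\in I$.
These $d+1$ points are distinct and shattered, which is impossible.
\end{proof}

\begin{definition}[disagreement, width]
The \emph{region of disagreement} of a set $S\subseteq\cH$ is
$$
 \DIS(S):=\{z: g(z)\ne h(z)\text{ for some }g,h\in S\}.
$$
It is measurable because $S$ is countable. The \emph{width} of $S$ is $\mu(\DIS(S))$.
\end{definition}
Clearly, $T\subseteq S$ implies $\DIS(T)\subseteq\DIS(S)$.

\begin{lemma}\label{l:cover}
For every $\epsilon>0$, the class $\cH$ is a finite union of sets of width at most $\epsilon$.
\end{lemma}
\begin{proof}
Call a subset of $\cH$ \emph{bad} if it is not such a union. A bad set has width greater than
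$\epsilon$, and if a bad set is the union of finitely many sets, then one of them is bad.

Suppose that $S_0:=\cH$ is bad. For $j=1,2,\dots$ choose, among the bad subsets of $S_{j-1}$, a set
$S_j$ whose width exceeds the infimum of their widths by less than $1/j$. Then
\begin{equation}\label{eq:min}
 \mu\big(\DIS(S_j)\setminus\DIS(T)\big)<1/j\quad\text{for every bad }T\subseteq S_j.
\end{equation}
The sets $\DIS(S_j)$ decrease, so $B:=\bigcap_j\DIS(S_j)$ has measure at least $\epsilon$.
Partition $B$ as in Lemma~\ref{l:cells}, and fix $j$ so large that every cell has measure at
least $1/j$.

The bad set $S_j$ is the union of the finitely many sets
$$
 T_{A,b}:=\{h\in S_j: h=b\text{ almost everywhere on }A\},\qquad A\text{ a cell},\ b\in\{0,1\},
$$
so one of them, $T=T_{A,b}$, is bad. Since $T$ is countable, at almost every point of $A$ all of
its members equal $b$. Thus $\mu(A\cap\DIS(T))=0$, whereas $A\subseteq B\subseteq\DIS(S_j)$.
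As $\mu(A)\ge1/j$, this contradicts~\eqref{eq:min}.
\end{proof}

\section{Consistency of the empirical telescope distance}\label{s:cons}
Let $\bH=(\cH_k)_{k\in\N}$, where $\cH_k$ is a class on $\X^k$, and fix positive weights $w_k$
with a finite sum.

\begin{definition}[telescope distance and its estimate \cite{RM12}]
For processes $X$ and $Y$ with distributions $\rho_X$ and $\rho_Y$, put
\begin{align*}
 D_\bH(\rho_X,\rho_Y)&:=\sum_{k=1}^\infty w_k\,d_{\cH_k}(P_k,Q_k),\\
 \hat D_\bH(X_{1..n},Y_{1..m})&:=\sum_{k=1}^{\min\{n,m\}}w_k\,d_{\cH_k}(P_{k,n},Q_{k,m}).
\end{align*}
\end{definition}

\begin{theorem}\label{th:cons}
Suppose that every $\cH_k$ is separable and has finite VC dimension. If $\rho_X$ and $\rho_Y$ are
stationary ergodic, then
$$
 \lim_{n,m\to\infty}\hat D_\bH(X_{1..n},Y_{1..m})=D_\bH(\rho_X,\rho_Y)\quad\text{almost surely.}
$$
\end{theorem}

\begin{remark}
This is \cite[Theorem~1]{RM12}, without the hypothesis that $\cH_k$ generates $\F_k$, which plays
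no part in the convergence. The two processes may depend on each other in any way, and $n$ and $m$
may grow at unrelated speeds. Statement~\eqref{eq:unif} below is the theorem of Adams and Nobel.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
We first show that, for each $k$,
\begin{equation}\label{eq:unif}
 \lim_{n\to\infty}d_{\cH_k}(P_{k,n},P_k)=0\quad\text{almost surely.}
\end{equation}
By \eqref{eq:sep} we may assume that $\cH_k$ is countable. Fix $\epsilon>0$ and use
Lemma~\ref{l:cover} with $\mu=P_k$ to cover $\cH_k$ by finitely many nonempty subsets $S$ of width
at most $\epsilon$. The pointwise extrema $l_S:=\min_{h\in S}h$ and $u_S:=\max_{h\in S}h$ are
measurable indicator functions that differ exactly on $\DIS(S)$, so $P_ku_S-P_kl_S\le\epsilon$.
Hence every $h\in S$ satisfies
$$
 P_{k,n}l_S-P_kl_S-\epsilon\ \le\ P_{k,n}h-P_kh\ \le\ P_{k,n}u_S-P_ku_S+\epsilon.
$$
Ergodicity, applied to the finitely many functions $l_S$ and $u_S$, gives
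$\limsup_n d_{\cH_k}(P_{k,n},P_k)\le\epsilon$ almost surely. Taking $\epsilon=1,1/2,1/3,\dots$
proves~\eqref{eq:unif}.

With probability~1, then, \eqref{eq:unif} and its analogue for $Y$ hold for all $k$ at once.
For $K\le\min\{n,m\}$, the triangle inequality and the bounds $0\le d_{\cH_k}\le1$ yield
\begin{multline*}
 \big|\hat D_\bH(X_{1..n},Y_{1..m})-D_\bH(\rho_X,\rho_Y)\big|\\
 \le\sum_{k\le K}w_k\big(d_{\cH_k}(P_{k,n},P_k)+d_{\cH_k}(Q_{k,m},Q_k)\big)+\sum_{k>K}w_k.
\end{multline*}
Let $n,m\to\infty$, and then let $K\to\infty$.
\end{proof}

\section{The separability condition}\label{s:sep}
The wording of separability in \cite{RM12} does not say that the countable set $\cH'$ is contained
in $\cH$, although this is required in the result of \cite{AN12} invoked there. The inclusion
cannot simply be dropped, as the following variant of the rotation example of \cite{AN10} shows.

\begin{claim}
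If $\cH'$ is allowed to be an arbitrary countable class, then Theorem~\ref{th:cons} fails, even
when every $\cH_k$ generates $\F_k$.
\end{claim}
\begin{proof}
Let $R$ be an irrational rotation of $\X=[0,1)$ with its Borel sets. Choose one point $z$ from each
two-sided orbit of $R$, and call the sets $\{R^iz:2^j\le i<2^{j+1}\}$, $j\ge0$, \emph{blocks}.
Blocks are finite and pairwise disjoint. Let $\cH_k$ consist of the indicators of the boxes
$\prod_{i\le k}[0,q_i)$ with rational $q_i\in[0,1]$; this class is countable, has VC dimension $k$
and generates $\F_k$. Now add to $\cH_1$ the indicators of all blocks. On any four points the
intervals give at most five labellings, and so do the blocks, so the VC dimension stays finite.
Each member of $\cH_1$ is a pointwise limit of indicators of finite unions of intervals with
rational endpoints, and these form a countable class.

Take $X_1,Y_1$ independent and uniform, and put $X_{i+1}=RX_i$, $Y_{i+1}=RY_i$. The two processes
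have the same stationary ergodic distribution, so $D_\bH=0$, and almost surely they lie in
different orbits. Write $X_1=R^az$, where $z$ is the chosen point of its orbit. For large $j$ and
$n=2^{j+1}-a$, the sample $X_{1..n}$ contains a whole block of $2^j$ points, which $Y$ never
visits. Since $2^j/n\to1/2$, we get $\limsup_n\hat D_\bH(X_{1..n},Y_{1..n})\ge w_1/2>0$ almost surely.
\end{proof}

\end{document}
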